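\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{them}{Theorem}[section]
\newtheorem*{mthem}{Main Theorem}
\newtheorem{pro}[them]{Proposition}
\newtheorem{cor}[them]{Corollary}
\newtheorem{lem}[them]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[them]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[them]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ma}{\mathrm{Marg}}
\newcommand{\spt}{\mathrm{Spt}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\q}{\mathfrak{q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ophi}{\overline{\varphi}}
\newcommand{\upsi}{\underline{\psi}}

\title{Every strictly concave approximation of the Monge problem between densities selects the excursion coupling}
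\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Juillet proved that on the real line the optimal plans for the costs $|y-x|^p$ converge to the excursion coupling as $p$ increases to one. Kanoria extended this to Euclidean spaces, under moment conditions, for families of costs with a strictly concave first order term. We show that when the difference of the marginals has a density, every sequence of strictly concave costs tending to the distance selects the excursion coupling along the transport rays. This holds on any complete Riemannian manifold, with no condition on moments, on supports or on the regularity of the density. The marginals may also vary in total variation. The main step is the convergence in measure of the Hessians of the potentials, obtained from an obstacle problem and a second variation along Jacobi fields.
\end{abstract}

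We begin with the transport problems to be compared. Since no moment will be assumed, optimality is expressed through cyclical monotonicity. Throughout, $\X$ is a smooth, complete, connected Riemannian manifold of dimension $m$, without boundary, with distance $d$ and volume measure $\vol$.

\begin{defi}
Let $\LL$ be the set of continuous, increasing, strictly concave functions $\ell$ on $[0,\infty[$ with $\ell(0)=0$. For finite measures $\mu,\nu$ of equal mass, $\ma(\mu,\nu)$ is the set of measures on $\X\times\X$ with marginals $\mu$ and $\nu$. For $\ell\in\LL\cup\{\id\}$ put
\[T_\ell(\pi)=\iint\ell(d(x,y))\dd\pi(x,y).\]
We call $\pi$ \emph{$\ell$-optimal} if its support is cyclically monotone for the cost $\ell\circ d$. The $\ell$-optimal elements of $\ma(\mu,\nu)$ form the set $\ma^*_\ell(\mu,\nu)$. For $\ell=\id$ we write $T_1$ and $\ma_1^*(\mu,\nu)$.
\end{defi}

The set $\ma^*_\ell(\mu,\nu)$ is never empty (Lemma \ref{lem:pot}). When $T_\ell$ has a finite infimum on $\ma(\mu,\nu)$, it is exactly the set of minimizers \cite[Theorem 5.10]{Vi}. Here is what is known about these sets.

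\begin{itemize}
\item For $\ell\in\LL$ and $\X=\R^m$, the common mass $\mu\wedge\nu$ does not move. If $(\mu-\nu)^+$ has a density, the remaining mass is transported by a unique map \cite{GM,PPS}.
\item For $\ell=\id$ the mass moves along disjoint geodesics, the transport rays \cite{FM,Kl}, and there are usually many solutions. In $\R^m$ the costs $d^p$ with $p\to1^+$ select the one that is increasing on each ray \cite{AP}.
\item On the line, for marginals with finite first moment, Juillet \cite{Ju} proved that the costs $d^p$ with $p\to1^-$ select the \emph{excursion coupling}. His main theorem also characterizes it by a secondary problem and by the geometry of its routes. His last section suggests that the powers could be replaced by arbitrary strictly concave approximations of the distance, and asks about Euclidean spaces.
\item Kanoria \cite{Ka} treated $\R^m$ when $(\mu-\nu)^+$ has a density and the first moments are finite. He considers families $(\ell_\eps)$, convex in $\eps$, such that $(\ell_\eps(t)-t)/\eps$ tends to a finite strictly concave \emph{profile} bounded below by $-C(1+t)$. He also covers the powers, under a moment condition of order $|x|\log(1+|x|)$. By $\Gamma$-convergence the limit minimizes the profile over $\ma_1^*(\mu,\nu)$, and he shows that this forces the excursion coupling on almost every ray.
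\end{itemize}

A general sequence of costs has no strictly concave profile, and on the other hand the geometric argument of \cite{Ju} is specific to the line (Remark \ref{rem:profile}). We prove that the selection holds nevertheless.

\begin{mthem}
Let $\mu,\nu$ be probability measures on $\X$ such that $\mu-\nu$ is absolutely continuous with respect to $\vol$. Let $\pi\in\ma(\mu,\nu)$ and $\ell\in\LL$. Statements 1, 3 and 4 below are equivalent. If $T_1$ has a finite infimum on $\ma(\mu,\nu)$, they are also equivalent to 2.
\begin{enumerate}
\item (Limit of concave problems) There are $\ell_n\in\LL$ tending pointwise to $\id$, probability measures $\mu_n,\nu_n$ tending to $\mu,\nu$ in total variation, and $\pi_n\in\ma^*_{\ell_n}(\mu_n,\nu_n)$ tending weakly to $\pi$.
\item (Secondary problem) $\pi$ belongs to $\ma_1^*(\mu,\nu)$ and minimizes $T_\ell$ on this set.
\item (Monotonicity) $\pi$ is concentrated on a $d$-cyclically monotone set whose arches neither cross nor connect (Definition \ref{def:arches}).
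\item (Excursion coupling) $\pi$ is the coupling of Definition \ref{def:exc}.
\end{enumerate}
\end{mthem}

\begin{cor}\label{cor:main}
Let $\mu,\nu$ be as above and let $\ell_n\in\LL$ be any sequence tending pointwise to $\id$.
\begin{itemize}
\item[(a)] If $\mu_n\to\mu$ and $\nu_n\to\nu$ in total variation, every sequence $\pi_n\in\ma^*_{\ell_n}(\mu_n,\nu_n)$ converges weakly to the excursion coupling of $\mu$ and $\nu$.
\item[(b)] If $\mu_n=\mu$ and $\nu_n=\nu$, the off-diagonal parts of the $\pi_n$ are induced by maps, which converge in $(\mu-\nu)^+$-measure to the excursion map $\theta$ of \S\ref{ss:exc}.
\end{itemize}
\end{cor}

The essential new implication is $\mathit1\Rightarrow\mathit4$. It is new already in $\R^2$ with fixed marginals. The density of $\mu-\nu$ is merely integrable, so its positive and negative parts may both charge every open set. For powers in $\R^m$, the theorem removes the moment condition of \cite{Ka} for these marginals. It does not cover the singular marginals that \cite{Ju} and \cite{Ka} allow for their particular costs.

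Section \ref{sec:def} constructs the excursion coupling. In Section \ref{sec:hess} we prove that the Hessians of the potentials converge in measure, so that the routes of $\pi_n$ are not compressed at small scales. In Section \ref{sec:mono} we deduce, by counting the volume occupied by these routes, that the limit satisfies an averaged form of monotonicity, and that this form characterizes the excursion coupling. The proof is completed in Section \ref{sec:end}, and Section \ref{sec:rem} contains comments. It remains to explain statement 3, which adapts the terminology of \cite{Ju}.

\begin{defi}[Arches]\label{def:arches}
The elements of $\X\times\X$ are called \emph{routes} or \emph{arches}. Two arches $(x,y)$ and $(x',y')$
\begin{itemize}
\item \emph{cross} if $x,x',y,y'$ are four distinct points met in this order by a minimizing geodesic;
\item \emph{connect} if $x\neq y=x'\neq y'$.
\end{itemize}
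\end{defi}

\section{Definition of the excursion coupling on a manifold}\label{sec:def}

Fix $o\in\X$ and let $B_R$ be the closed ball of centre $o$ and radius $R$. Unless another measure is named, ``negligible'', ``a.e.'' and ``absolutely continuous'' refer to $\vol$. We write $\mu^0=(\mu-\nu)^+$ and $\nu^0=(\mu-\nu)^-$.

\subsection{Potentials}

For $\ell\in\LL\cup\{\id\}$ the cost $\ell\circ d$ is a distance. By the Rockafellar--R\"uschendorf construction \cite[Chapter 5]{Vi}, a set is therefore cyclically monotone if and only if there is $u:\X\to\R$ with
\[u(x)-u(y)\le\ell(d(x,y))\quad\text{for all }x,y,\]
and with equality on the set. Such a $u$ is continuous. Hence a plan concentrated on a cyclically monotone set is $\ell$-optimal. If equality holds on $\spt(\pi)$ we call $u$ a \emph{potential} of $\pi$, and we normalize it by $u(o)=0$.

\begin{lem}\label{lem:pot}
Let $\ell_n,\ell\in\LL\cup\{\id\}$.
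\begin{itemize}
\item[(i)] If $\ell_n\to\ell$ pointwise, weak limits of $\ell_n$-optimal plans are $\ell$-optimal. The set $\ma^*_\ell(\mu,\nu)$ is compact and not empty.
\item[(ii)] All elements of $\ma_\ell^*(\mu,\nu)$ have the same potentials.
\item[(iii)] If $\pi\in\ma(\mu,\nu)$ is concentrated on a set whose arches do not connect, then
\begin{equation}\label{eq:dec}
\pi=(\id,\id)_\#(\mu\wedge\nu)+\pi^0\quad\text{with}\quad\pi^0\in\ma(\mu^0,\nu^0).
\end{equation}
This applies when $\pi$ is $\ell$-optimal and $\ell\in\LL$.
\end{itemize}
\end{lem}

\begin{proof}
(i) The convergence $\ell_n\to\ell$ is locally uniform, and every point in the support of the limit is a limit of points in the supports. So cyclical monotonicity passes to the limit. For existence, approximate $\mu$ and $\nu$ by finitely supported measures and use tightness.

(ii) Let $u,u'$ be potentials of $\pi,\pi'$ and let $w=\arctan(u-u')$. The function $w(x)-w(y)$ is nonnegative $\pi$-a.e., nonpositive $\pi'$-a.e., and has the same integral for both plans. It therefore vanishes almost everywhere for both.

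(iii) We follow \cite{GM} and \cite[Lemma 2.3]{Ju}. The set may be taken $\sigma$-compact. The two projections of its off-diagonal part are disjoint, so the off-diagonal part of $\pi$ has mutually singular marginals. This gives \eqref{eq:dec}. For $\ell\in\LL$, connecting arches $(x,y),(y,z)$ in the support would give $u(x)-u(z)=\ell(d(x,y))+\ell(d(y,z))>\ell(d(x,z))$.
\end{proof}

\subsection{Transport rays}

Let $v$ be $1$-Lipschitz with $v(o)=0$. A \emph{ray} of $v$ is a unit speed geodesic $\sigma$ with $v(\sigma(t))=-t$, defined on a nonempty open interval that is maximal for this property. We identify a ray with its interval, which gives a meaning to $x<y$, $x+s$ and $]x,y[$ on the ray. Let $\T$ be the union of the rays. For $a,b>0$ let $\T_{a,b}$ be the closed set of points whose ray extends a length at least $a$ backward and at least $b$ forward. We use the following facts, which need no curvature assumption \cite[\S2.1 and Theorem 2.10]{Kl}.
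\begin{quote}
The rays are disjoint. On $\T$ the function $v$ is differentiable and $e=-\nabla v$ is the velocity of the rays. The restriction of $e$ to each $\T_{a,b}$ is locally Lipschitz.
\end{quote}
Consequently $e$ has an approximate covariant derivative $A(x):T_x\X\to T_x\X$ at a.e.\ $x\in\T$. Moreover the maps $\Phi_s(x)=\exp_x(se(x))$ send negligible subsets of $\T$ to negligible sets.

Let $G_t$ be the geodesic flow on $T\X$. The ray through $x$ is encoded by the vector $G_{v(x)}e(x)$ and the two ends of its interval. These are Borel functions of $x$, so measures on $\T$ can be disintegrated along the rays. Finally let $\Omega$ be the open set of pairs $x\ne y$ that are not cut points of each other. The function $d$ is smooth on $\Omega$. Two distinct points of a ray form a pair in $\Omega$, because the ray is minimizing beyond them.

The next lemma is classical. Its proof by translation along the rays is in the spirit of \cite{BC}.

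\begin{lem}\label{lem:rays}
\begin{itemize}
\item[(i)] Let $\gamma$ have absolutely continuous marginals and satisfy $v(x)-v(y)=d(x,y)>0$ for $\gamma$-a.e.\ $(x,y)$. Then $\gamma$-a.e.\ route consists of two points $x<y$ of one ray.
\item[(ii)] For an absolutely continuous finite measure on $\T$, almost all conditional measures on the rays are absolutely continuous with respect to length.
\end{itemize}
\end{lem}

\begin{proof}
(i) The interior of a minimizing geodesic from $x$ to $y$ lies in a ray. So it suffices to show that the ends of the rays form a negligible set. Let $\T^s$ be the set of points of $\T$ at distance $s$ from the initial end of their ray. These Borel sets are disjoint, so there are $s_j\downarrow0$ with $\T^{s_j}$ negligible. The initial ends lie in $\bigcup_j\Phi_{-s_j}(\T^{s_j})$, which is negligible. Final ends are treated likewise.

(ii) Let $\omega$ be a finite measure equivalent to $\vol|_\T$. Let $\lambda$ be the $\sigma$-finite measure obtained by integrating the length measures of the rays against the image of $\omega$ in the space of rays. It suffices to prove $\omega\ll\lambda$. Let $N\subset\T$ be Borel with $\lambda(N)=0$. By Fubini's theorem, $N_s=\{x\in\T:x+s\in N\}$ is negligible for almost every $s$. Choose such values $s_j\to0$. Then $N\subset\bigcup_j\Phi_{s_j}(N_{s_j})$ is negligible.
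\end{proof}

\subsection{The coupling}\label{ss:exc}

The construction is that of \cite{Ju}, performed on each ray as in \cite{Ka}. Suppose that $\mu-\nu$ is absolutely continuous and not zero. Fix a potential $u$ of the elements of $\ma^*_1(\mu^0,\nu^0)$ and consider its rays. By Lemma \ref{lem:rays}, $\mu^0$ and $\nu^0$ have the same image $\q$ in the space of rays. Write $\mu^0=\int\mu_r\dd\q(r)$ and $\nu^0=\int\nu_r\dd\q(r)$. Every $\pi^0\in\ma^*_1(\mu^0,\nu^0)$ has the form
\begin{equation}\label{eq:dis}
\pi^0=\int\pi_r\dd\q(r),\qquad\pi_r\in\ma(\mu_r,\nu_r),\qquad\pi_r(x<y)=1.
\end{equation}
For $\q$-a.e.\ $r$, the measures $\mu_r,\nu_r$ are mutually singular, absolutely continuous probability measures on $\R$. The function
\[F_r(t)=(\mu_r-\nu_r)(]-\infty,t])=\pi_r(x\le t<y)\]
is nonnegative, absolutely continuous, and tends to zero at $\pm\infty$.

Let $\mathcal E$ be the Borel set of pairs $x<y$ lying on one such ray $r$ and satisfying
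\[F_r(x)=F_r(y),\qquad F_r>F_r(x)\ \text{ on }]x,y[.\]
It is the graph of an injective Borel map $\theta$, the \emph{excursion map}.

By the area formula, for almost every $h>0$ the set $\{F_r=h\}$ is finite and $F_r'$ exists and is nonzero on it. Its points are alternately upcrossings and downcrossings, starting with an upcrossing, and $\theta$ sends each upcrossing to the next downcrossing. By the same formula, $\mu_r=(F_r')^+\dd t$ is the integral over $h$ of the counting measure of the upcrossings, and $\nu_r$ that of the downcrossings. Hence $\theta$ is defined $\mu_r$-a.e.\ and $\theta_\#\mu_r=\nu_r$.

\begin{defi}\label{def:exc}
The \emph{excursion coupling} of $\mu$ and $\nu$ is
\[(\id,\id)_\#(\mu\wedge\nu)+(\id,\theta)_\#\mu^0,\]
where the second term is absent if $\mu=\nu$.
\end{defi}

We prove the Main Theorem for an arbitrary choice of $u$. It follows in particular that this coupling does not depend on $u$.

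\section{Second order stability of the solutions of the concave transport problems}\label{sec:hess}

Statement 1 will be reduced in Section \ref{sec:end} to the following situation.
\begin{itemize}
\item[(H)] The probability measures $\mu=f\vol$ and $\nu$ are absolutely continuous and mutually singular. The functions $\ell_n\in\LL$ tend pointwise to $\id$ and satisfy $\ell_n(1)\le2$. The measures $\pi_n$ are $\ell_n$-optimal, have marginals $\mu_n\le\mu$ and $\nu_n\le\nu$, and converge weakly to $\pi\in\ma(\mu,\nu)$.
\end{itemize}
We assume (H) in this section. Then $\pi\in\ma_1^*(\mu,\nu)$. The symbols $\T,e,A,\Phi_s$ refer to the potential $u$ of \S\ref{ss:exc}, and $u_n$ denotes a potential of $\pi_n$. By concavity $\ell_n(t)\le2(1+t)$, and the one-sided derivatives of $\ell_n$ tend to $1$ uniformly on compact subsets of $]0,\infty[$.

\subsection{Tools and statement of the result}

We say that $h_n\to0$ \emph{in $\gamma_n$-measure} if, for every $\delta>0$, the set where $h_n$ is undefined or $|h_n|>\delta$ has $\gamma_n$-measure tending to zero.

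\begin{lem}\label{lem:lusin}
Let $\gamma_n\to\gamma$ weakly, where the marginals of $\gamma_n$ are bounded by $\mu$ and $\nu$. For Borel maps $a,b$ with values in Polish spaces, the law of $(a(x),b(y))$ under $\gamma_n$ converges weakly to its law under $\gamma$.

In particular, let $h$ be a continuous function of $(a(x),b(y))$, defined on an open set that carries the limit law. If $h=0$ $\gamma$-a.e., then $h\to0$ in $\gamma_n$-measure.
\end{lem}

\begin{proof}
By Lusin's theorem, $a$ and $b$ are continuous on compact sets $C$ and $C'$ whose complements have arbitrarily small measure for $\mu$ and $\nu$. The complement of $C\times C'$ is then small for $\gamma$ and for all $\gamma_n$. A bounded continuous function of $(a(x),b(y))$, restricted to $C\times C'$, extends continuously to $\X\times\X$ with the same bound. Apply the weak convergence to this extension.
\end{proof}

\paragraph{Semiconcave functions.}
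A family of functions on an open set is \emph{uniformly semiconcave} if every point has a convex coordinate neighbourhood and a constant $C$ such that all the functions become concave there after subtracting $C|\cdot|^2$. This property is preserved by real-valued infima. It holds for the functions $d(\cdot,y)^2$ when $y$ ranges over a compact set \cite{CMS}.

By Alexandrov's theorem, a semiconcave function $\varphi$ has a second order expansion at a.e.\ point. Its Hessian $D^2\varphi$ is also the approximate covariant derivative of $\nabla\varphi$. We regard Hessians both as bilinear forms and as endomorphisms. We often use \emph{locality}: two a.e.\ approximately differentiable maps have the same approximate derivative at a.e.\ point where they coincide.

\begin{lem}\label{lem:semi}
Let $(\varphi_n)$ be uniformly semiconcave and locally uniformly bounded on an open set $U$, and let $K\subset U$ be compact.
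\begin{itemize}
\item[(i)] On $K$ the Hessians $D^2\varphi_n$ are uniformly bounded above, and are bounded in $L^1(\vol)$.
\item[(ii)] Suppose $\varphi_n\to\varphi$ locally uniformly. Then $\nabla\varphi_n\to\nabla\varphi$ a.e. Let $\xi_1,\dots,\xi_m$ be bounded Borel vector fields on $K$ such that the functions $D^2\varphi(\xi_i,\xi_i)$ are bounded, and put $X_n=\sum_i(D^2\varphi-D^2\varphi_n)(\xi_i,\xi_i)$. For every $k\ge0$ and every absolutely continuous finite measure $\omega$,
\[\limsup_n\int_K\min(X_n,k)\dd\omega\le0.\]
\end{itemize}
\end{lem}

\begin{proof}
We work in a chart. As for concave functions, the gradients are locally uniformly bounded, and in (ii) they converge a.e. So the Christoffel terms in the Hessians are bounded, and in (ii) they converge in $L^1_{\rm loc}$. For a suitable $C$ the distributions $C\,\mathrm{Id}-\partial^2\varphi_n$ are nonnegative matrix-valued measures of locally bounded mass. Their absolutely continuous parts are given by the pointwise second derivatives. This proves (i).

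In (ii) these measures converge vaguely to $C\,\mathrm{Id}-\partial^2\varphi$. Let $E\subset K$ be a compact subset of the chart on which the $\xi_i$ are continuous, and which is not charged by the singular part of $\partial^2\varphi$. Extend the $\xi_i|_E$ continuously. The mass of a compact set is upper semicontinuous under vague convergence of positive measures, and the singular parts are nonnegative. Therefore $\limsup_n\int_EX_n\dd x\le0$.

The sequence $\min(X_n,k)$ is bounded in $L^\infty(K)$, and each of its weak$^*$ cluster points $X$ satisfies $\int_EX\dd x\le0$. Every subset of $K$ of positive measure contains such an $E$ of positive measure. Hence $X\le0$ a.e., which gives the result.
\end{proof}

\begin{lem}\label{lem:grad}
Let $\ell\in\LL\cup\{\id\}$. Suppose that $\varphi-\ell(d(\cdot,y))$ has a local maximum at $x\neq y$ and that $\varphi$ is differentiable at $x$. Then $\ell$ is differentiable at $L=d(x,y)$, there is only one minimizing geodesic from $x$ to $y$, and its initial unit velocity $w$ satisfies $\nabla\varphi(x)=-\ell'(L)w$. If $\ell\in\LL$, the vector $\nabla\varphi(x)$ determines $y$.
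\end{lem}

\begin{proof}
Let $a$ be a supergradient of $\ell$ at $L$, necessarily positive, and let $w$ be the initial velocity of a minimizing geodesic. Then $-aw$ is a supergradient at $x$ of $\ell(d(\cdot,y))$, hence of $\varphi$. So it equals $\nabla\varphi(x)$. If $\ell$ is strictly concave, $a$ determines $L$.
\end{proof}

\paragraph{Good routes and obstacles.}
Let $R\ge1$ be an integer. A route $(x,y)$ is \emph{$R$-good} if $d(o,x)<R$, $d(o,y)<R$ and $d(x,y)>1/R$. Put
\[\varrho_R(t)=\min_{s\ge1/R}\frac{t^2+s^2}{2s}.\]
Then $\varrho_R(t)\ge\max(t,1/(2R))$, and $\varrho_R(t)=t$ for $t\ge1/R$. Fix a smooth function $\chi\ge0$ that vanishes on $B_R$ and such that $\chi(x)/d(o,x)\to\infty$ when $d(o,x)\to\infty$. The \emph{obstacles}, which depend on $R$, are
\begin{align*}
\ophi_n(x)&=\min_{y\in B_R}\{u_n(y)+\ell_n(\varrho_R(d(x,y)))\}+\chi(x),\\
\upsi_n(y)&=\max_{x\in B_R}\{u_n(x)-\ell_n(\varrho_R(d(x,y)))\}-\chi(y).
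\end{align*}
The slopes of $\ell_n$ on $[1/(2R),\infty[$ are at most $4R$. Hence $\ell_n\circ\varrho_R$ is an infimum of functions $t\mapsto at^2+b$ with $0\le a\le2R^2$. For fixed $R$, the families $(\ophi_n)$ and $(-\upsi_n)$ are therefore uniformly semiconcave. They are also locally uniformly bounded. We have $\upsi_n+\chi\le u_n\le\ophi_n-\chi$, and
\begin{equation}\label{eq:touch}
\ophi_n(x)=u_n(x),\quad\upsi_n(y)=u_n(y)\quad\text{if $(x,y)\in\spt(\pi_n)$ is $R$-good.}
\end{equation}
For such a route, $\ophi_n-\ell_n(d(\cdot,y))$ has a local maximum at $x$.

Let $D_n$ be the set of origins of the off-diagonal routes of $\spt(\pi_n)$, minus a negligible Borel set outside which $\ophi_n$ is differentiable for every $R$. By Lemma \ref{lem:grad}, each $x\in D_n$ is the origin of exactly one such route $(x,\theta_n(x))$. As $\pi_n$ does not charge the diagonal, $\pi_n=(\id,\theta_n)_\#\mu_n$. Let $L_n(x)$ be the length of this route, $e_n(x)$ its initial direction, and
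\[p_n=\ell_n'(L_n)e_n.\]
Let $D_{n,R}\subset D_n$ be the set where the route is $R$-good. On it $p_n=-\nabla\ophi_n$. So $p_n$ has an approximate covariant derivative $A_n$ a.e.\ on $D_n$, and $A_n=-D^2\ophi_n$ a.e.\ on $D_{n,R}$.

\begin{them}[Second order stability]\label{thm:hess}
Under (H), $p_n-e\to0$ and $A_n-A\to0$ in $\mu_n$-measure.
\end{them}

The difficulty comes from short routes. At the origin of a route of length $L$ the semiconcavity constant is of order $1/L$, which need not be integrable. Discarding the short routes would leave small errors in the marginals, but at places where the Hessians are not controlled. The next lemma moves these errors to the contact sets of the obstacles, where the Hessians have a one-sided bound that depends only on $R$.

\subsection{An obstacle problem that separates the marginals}

\begin{lem}\label{lem:obst}
Fix $n$, $R$ and $\eps\in]0,1[$. Let $K,K'$ be compact sets with disjoint compact neighbourhoods $V,V'$, and suppose $\pi_n(K\times K')\ge1-\eps$. Put $c_n=\ell_n\circ d$. There are continuous functions $\varphi_n$ on $V$ and $\psi_n$ on $V'$, and positive measures $\gamma_n,\alpha_n,\beta_n$, with the following properties.
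\begin{itemize}
\item[(a)] The marginals of $\gamma_n$ are $\mu|_K-\alpha_n$ and $\nu|_{K'}-\beta_n$.
\item[(b)] For $x\in V$ and $y\in V'$,
\begin{align*}
\varphi_n(x)&=\min\Big\{\ophi_n(x),\ \min_{V'}\big(\psi_n+c_n(x,\cdot)\big)\Big\},\\
\psi_n(y)&=\max\Big\{\upsi_n(y),\ \max_{V}\big(\varphi_n-c_n(\cdot,y)\big)\Big\}.
\end{align*}
\item[(c)] We have $\varphi_n(x)-\psi_n(y)=c_n(x,y)$ $\gamma_n$-a.e., $\varphi_n=\ophi_n$ $\alpha_n$-a.e., and $\psi_n=\upsi_n$ $\beta_n$-a.e.
\item[(d)] The masses of $\alpha_n$ and $\beta_n$ are at most $\eps$.
\item[(e)] The $R$-good routes $(x,y)\in K\times K'$ with $\varphi_n(x)\ne u_n(x)$ or $\psi_n(y)\ne u_n(y)$ have $\pi_n$-measure at most $2\eps$.
\end{itemize}
\end{lem}

\begin{proof}
We omit the index $n$ on the objects to be constructed. For $\eta\ge0$, call \emph{$\eta$-solution} a family $(\varphi,\psi,\gamma,\alpha,\beta)$ that satisfies (a), (b) and (c) with the obstacles $\ophi_n+\eta$ and $\upsi_n-\eta$.

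\emph{Existence.} Add an isolated point $*$ to $V$ and to $V'$, and extend the cost by
\[c_n(x,*)=\ophi_n(x)+\eta,\qquad c_n(*,y)=\eta-\upsi_n(y),\qquad c_n(*,*)=0.\]
Take the marginals $\mu|_K+(3-\mu(K))\delta_*$ and $\nu|_{K'}+(3-\nu(K'))\delta_*$. Kantorovich duality on compact spaces gives an optimal plan and continuous functions satisfying $\varphi(x)=\min(\psi+c_n(x,\cdot))$ and $\psi(y)=\max(\varphi-c_n(\cdot,y))$, with $\varphi(x)-\psi(y)=c_n(x,y)$ on the support of the plan. The plan gives mass at least $1$ to $(*,*)$, so we may normalize by $\varphi(*)=\psi(*)=0$. Its restrictions to $V\times V'$, $V\times\{*\}$ and $\{*\}\times V'$ define $\gamma$, $\alpha$ and $\beta$.

\emph{Comparison with $\pi_n$.} For any $\eta$-solution put
\[K_\pm=\{x\in K:\pm(\varphi-u_n)(x)>0\},\qquad K'_\pm=\{y\in K':\pm(\psi-u_n)(y)>0\}.\]
On $K\times K'$ we have $(\varphi-u_n)(x)\le(\psi-u_n)(y)$ $\pi_n$-a.e., and the opposite inequality $\gamma$-a.e. Also $\beta(K'_+)=0$, because $\upsi_n\le u_n$. Hence
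\[\nu(K'_+)=\gamma(K\times K'_+)\le\gamma(K_+\times K')=\mu(K_+)-\alpha(K_+).\]
The first marginal of $\pi_n|_{K\times K'}$ is bounded by $\mu$ and has mass at least $1-\eps$. Hence
\[\mu(K_+)-\eps\le\pi_n(K_+\times K')=\pi_n(K_+\times K'_+)\le\nu(K'_+)-\pi_n((K\setminus K_+)\times K'_+).\]
Adding these inequalities gives the first estimate below. The second follows by exchanging the roles of the two marginals.
\begin{equation}\label{eq:comp}
\begin{aligned}
\alpha(K_+)+\pi_n((K\setminus K_+)\times K'_+)&\le\eps,\\
\beta(K'_-)+\pi_n(K_-\times(K'\setminus K'_-))&\le\eps.
\end{aligned}
\end{equation}

\emph{Conclusion.} If $\eta>0$, then $\alpha$ is concentrated on $K_+$ and $\beta$ on $K'_-$, so (d) holds. For $\eta\le1$, property (b) shows that the functions $\varphi,\psi$ are uniformly bounded and equicontinuous. Along a sequence $\eta\to0$ the functions converge uniformly and the measures converge weakly. The limit is a $0$-solution that satisfies (d).

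For this solution, \eqref{eq:touch} and (b) show that an $R$-good route of $\spt(\pi_n)$ in $K\times K'$ has $x\notin K_+$ and $y\notin K'_-$. If it is one of the routes in (e), it thus lies in $(K\setminus K_+)\times K'_+$ or in $K_-\times(K'\setminus K'_-)$. So (e) follows from \eqref{eq:comp}.
\end{proof}

\subsection{Jacobi fields along the rays}

The obstacle problem changes the limiting rays. We therefore need test fields whose bounds do not depend on the potential.

\begin{lem}\label{lem:jacobi}
Let $v$ be $1$-Lipschitz with $v(o)=0$, and let $\T_v,e_v,A_v$ be the associated objects. There are a Borel set $\T'_v$ of full measure in $\T_v$ and a Borel frame $\xi_1,\dots,\xi_m$ on $\T'_v$ with the following properties.
\begin{itemize}
\item[(i)] If $x<y$ are points of $\T'_v$ on one ray, the Hessian of $d$ on $\X\times\X$ satisfies
\[D^2d(x,y)\big(\xi_i(x),\xi_i(y)\big)=\big(-A_v\xi_i(x),\,A_v\xi_i(y)\big).\]
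\item[(ii)] If $x\in\T_v'\cap B_\rho$, $c\in\R^m$ and $\xi=\sum_ic_i\xi_i(x)$, then
\[\Lambda_\rho^{-1}|c|^2\le|\xi|^2+|A_v\xi|^2\le\Lambda_\rho|c|^2,\]
where $\Lambda_\rho$ depends only on $\X$, $o$ and $\rho$.
\end{itemize}
\end{lem}

\begin{proof}
In this proof all objects refer to $v$, and we drop the index. For rational $a,b>0$, a.e.\ point of $\T_{a,b}$ is a density point at which the restriction of $e$ to $\T_{a,b}$ is differentiable. We obtain $\T'$ by removing all the exceptional points. In the splitting of $TT\X$ into horizontal and vertical parts, $De(x)h=(h,A(x)h)$. Let $\Pi(x)$ be the image of $De(x)$, an $m$-dimensional subspace of $T_{e(x)}T\X$.

Let $x$ and $y=x+L$ be as in (i). Choose rational $a,b$ with $x\in\T_{a,b}$ and $b\ge L+a$. The map $\Phi_L$ sends $\T_{a,b}$ into $\T_{a,a}$, and on $\T_{a,b}$
\[e\circ\Phi_L=G_L\circ e,\qquad(\nabla d)\circ(\id,\Phi_L)=(-e,e\circ\Phi_L).\]
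Differentiating at the density point $x$ gives, for $h\in T_x\X$,
\begin{align}
De(y)\,D\Phi_Lh&=DG_L\,De(x)h,\label{eq:j1}\\
D^2d(x,y)(h,D\Phi_Lh)&=(-A(x)h,\,A(y)D\Phi_Lh).\label{eq:j2}
\end{align}
By \eqref{eq:j1}, $DG_L\Pi(x)=\Pi(y)$. Since $v(y)=v(x)-L$, the subspace $DG_{v(x)}\Pi(x)$ is the same for all points $x\in\T'$ of a ray. Choose a basis of this subspace, orthonormal for the Sasaki metric, as a Borel function of the subspace. Its image by $DG_{-v(x)}$ is a basis of $\Pi(x)$, which we write $(\xi_i(x),A\xi_i(x))_{i\le m}$.

By construction $DG_L$ maps the basis at $x$ to the basis at $y$. So \eqref{eq:j1} gives $\xi_i(y)=D\Phi_L\xi_i(x)$, and (i) follows from \eqref{eq:j2}. For (ii), note that $|v|\le\rho$ on $B_\rho$, and that $DG_t$ and its inverse are bounded over the unit vectors based in $B_\rho$ for $|t|\le\rho$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:hess}}

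For $\pi$-a.e.\ route we have $(x,y)\in\Omega$ and $e(x)=-\nabla_xd(x,y)$. Lemma \ref{lem:lusin} then gives $e_n-e\to0$ in $\mu_n$-measure. The $R$-good routes form an open set whose $\pi$-measure tends to $1$ as $R\to\infty$, so
\begin{equation}\label{eq:tight}
\lim_{R\to\infty}\limsup_n\mu_n(\X\setminus D_{n,R})=0.
\end{equation}
Since $\ell_n'(L_n)\to1$ uniformly on $D_{n,R}$, we get $p_n-e\to0$ in $\mu_n$-measure.

Fix $R$ and $M,\delta>0$. Using operator norms, put
\[E_n=\{x\in D_{n,R}\cap\T:\ |A_n|\le M,\ |A|\le M,\ |A_n-A|>\delta\}.\]
By Lemma \ref{lem:semi}(i), $A_n$ is bounded in $L^1(D_{n,R},\vol)$. In view of \eqref{eq:tight} and of $\mu_n\le\mu\ll\vol$, it suffices to prove $\mu_n(E_n)\to0$. Suppose instead that $\mu_n(E_n)\ge\tau>0$ along a subsequence.

Let $0<\eps<\tau/4$. Since $\mu\perp\nu$, there are disjoint compact sets $K,K'$ with $\mu(K)$ and $\nu(K')$ larger than $1-\eps/3$. For large $n$ we have $\pi_n(K\times K')\ge1-\eps$. We apply Lemma \ref{lem:obst} with neighbourhoods $V,V'$ that do not depend on $n$. \emph{The constants $R',C_0,\dots,C_3$ below may depend on $\X$, $R$, $\chi$ and $M$, but not on $\eps$ or $n$.}

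\paragraph{Step 1: the contact sets.}
Let $Z_n$ be the set of $x\in E_n\cap K$ such that $y=\theta_n(x)$ lies in $K'$, $\varphi_n(x)=u_n(x)$ and $\psi_n(y)=u_n(y)$. By (e),
\begin{equation}\label{eq:Z}
\mu_n(Z_n)\ge\tau-3\eps>0.
\end{equation}
Take $x_0\in Z_n$ and $y_0=\theta_n(x_0)\in B_R$. For $x\in V$, property (b) gives
\[\varphi_n(x)\le u_n(y_0)+c_n(x,y_0)\le u_n(x)+2c_n(x,y_0)\le u_n(x)+4(1+R+d(o,x)).\]
As $\ophi_n\ge u_n+\chi$, the set $\{\varphi_n=\ophi_n\}$ lies in a ball $B_{R'}$. Using $x_0$, the same holds for $\{\psi_n=\upsi_n\}$. The measures $\alpha_n\le\mu$ and $\beta_n\le\nu$ are absolutely continuous and concentrated on these sets. Locality and Lemma \ref{lem:semi}(i), applied to the obstacles on $B_{R'}$, give
\begin{equation}\label{eq:contact}
D^2\varphi_n\le C_0\quad\alpha_n\text{-a.e.},\qquad D^2\psi_n\ge-C_0\quad\beta_n\text{-a.e.}
\end{equation}

\paragraph{Step 2: the limit of the obstacle problems.}
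The sets $V$ and $V'$ are at positive distance. By (b), the functions $\varphi_n$ and $-\psi_n$ are therefore uniformly bounded, equicontinuous, and uniformly semiconcave in the interiors of $V$ and $V'$, with constants that may depend on $\eps$. After extraction, $\varphi_n\to\varphi$ and $\psi_n\to\psi$ uniformly, and $\gamma_n\to\gamma$ weakly. The marginals of $\gamma$ are bounded by $\mu$ and $\nu$. We have $\varphi(x)-\psi(y)\le d(x,y)$ on $V\times V'$, with equality $\gamma$-a.e.

The function $\min_{y\in V'}\{\psi(y)+d(\cdot,y)\}$ is $1$-Lipschitz, at least $\varphi$ on $V$, and at most $\psi$ on $V'$. After subtracting a constant, it is thus a potential $v$ of $\gamma$. By Lemmas \ref{lem:rays} and \ref{lem:grad}, $\gamma$-a.e.\ route lies on a ray of $v$ and satisfies $\nabla\varphi(x)=-e_v(x)$ and $\nabla\psi(y)=-e_v(y)$. Put
\[\Sigma=\{x\in K\cap\T'_v:D^2\varphi=-A_v\}\cup\{y\in K'\cap\T'_v:D^2\psi=-A_v\}.\]
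By locality, $\gamma$ is concentrated on $(\Sigma\times\Sigma)\cap\Omega$. By Lemma \ref{lem:lusin}, the complement of this set has $\gamma_n$-measure tending to zero. Let $\xi_i$ be the fields of Lemma \ref{lem:jacobi} on $\Sigma$, extended by zero outside $\Sigma$.

\paragraph{Step 3: the second variation.}
Define on $K$ and $K'$ respectively
\[X_n=\sum_i(D^2\varphi-D^2\varphi_n)(\xi_i,\xi_i),\qquad Y_n=\sum_i(D^2\psi_n-D^2\psi)(\xi_i,\xi_i).\]
By Lemmas \ref{lem:semi}(i) and \ref{lem:jacobi}(ii), there is $k\ge1$, independent of $n$, such that $X_n,Y_n\ge1-k$. It follows that
\[\min(X_n(x)+Y_n(y),1)\le\min(X_n(x),k)+\min(Y_n(y),k).\]
By \eqref{eq:contact} and Lemma \ref{lem:jacobi}(ii) with $\rho=R'$, we have $X_n\ge-C_1$ $\alpha_n$-a.e.\ and $Y_n\ge-C_1$ $\beta_n$-a.e. Properties (a) and (d) now give
\[\int\min(X_n+Y_n,1)\dd\gamma_n\le\int_K\min(X_n,k)\dd\mu+\int_{K'}\min(Y_n,k)\dd\nu+2C_1\eps.\]
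Applying Lemma \ref{lem:semi}(ii) to $\varphi_n$ and to $-\psi_n$, we obtain
\begin{equation}\label{eq:XY}
\limsup_n\int\min(X_n+Y_n,1)\dd\gamma_n\le2C_1\eps.
\end{equation}

For $\gamma_n$-a.e.\ $(x,y)\in\Omega$, the number $a_n=\ell'_n(d(x,y))$ exists by Lemma \ref{lem:grad}. Since $\ell_n$ lies below its tangent lines, (b) and (c) show that the function
\[(x',y')\mapsto a_nd(x',y')-\varphi_n(x')+\psi_n(y')\]
is minimal at $(x,y)$. Its Hessian $H_n$ at this point is therefore nonnegative.

Let $\zeta_i=(\xi_i(x),\xi_i(y))$, and write $o(1)$ for quantities that tend to zero in $\gamma_n$-measure. By Lemma \ref{lem:jacobi}(i), the identity $D^2d\,\zeta_i=(D^2\varphi\,\xi_i(x),-D^2\psi\,\xi_i(y))$ holds $\gamma$-a.e. By Lemma \ref{lem:lusin} it holds under $\gamma_n$ up to $o(1)$. Its right-hand side is bounded and $a_n\to1$ uniformly, so
\begin{equation}\label{eq:H}
H_n\zeta_i=\big((D^2\varphi-D^2\varphi_n)\xi_i(x),\ (D^2\psi_n-D^2\psi)\xi_i(y)\big)+o(1).
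\end{equation}
Put $Q_n=\sum_i\langle H_n\zeta_i,\zeta_i\rangle\ge0$ on $\Omega$, and $Q_n=0$ elsewhere. Then $Q_n=X_n+Y_n+o(1)$. The functions $\min(Q_n,1)$ and $\min(X_n+Y_n,1)$ are uniformly bounded, so \eqref{eq:XY} yields
\begin{equation}\label{eq:Q}
\limsup_n\int\min(Q_n,1)\dd\gamma_n\le2C_1\eps.
\end{equation}

\paragraph{Step 4: return to $\pi_n$.}
On $Z_n$ we have $\varphi_n=\ophi_n$. Hence $\nabla\varphi_n=-p_n$ and $D^2\varphi_n=-A_n$ a.e.\ on $Z_n$. Let $W=\{x\in K\cap\T:\nabla\varphi=-e\}$. We know that $\nabla\varphi_n\to\nabla\varphi$ a.e.\ and that $p_n-e\to0$ in $\mu_n$-measure. So for every $t>0$,
\[\limsup_n\mu_n(Z_n\setminus W)\le\mu\{x\in K:0<|\nabla\varphi+e|\le t\}.\]
Letting $t\to0$ gives $\mu_n(Z_n\setminus W)\to0$. With \eqref{eq:Z}, (a), (d) and Step 2, we find
\begin{equation}\label{eq:mass}
\liminf_n\gamma_n\{(x,y)\in\Omega:x\in Z_n\cap W\cap\Sigma\}\ge\tau-4\eps.
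\end{equation}

The following holds for $\gamma_n$-a.e.\ route in this set. By locality, $A_v(x)=-D^2\varphi(x)=A(x)$. By Lemma \ref{lem:grad} and $\nabla\varphi_n(x)=-p_n(x)$, we have $y=\theta_n(x)$, so the route is $R$-good. The block of $H_n$ on $T_x\X$, which is $a_nD^2_xd+A_n$, is thus at most $C_2$. By the Cauchy--Schwarz inequality for $H_n$, the first component of $H_n\zeta_i$ has squared norm at most $C_2\langle H_n\zeta_i,\zeta_i\rangle$. Then \eqref{eq:H} gives
\[\sum_i|(A_n-A)\xi_i(x)|^2\le2C_2Q_n+o(1).\]
Since $x\in B_R$ and $|A_v(x)|\le M$, Lemma \ref{lem:jacobi}(ii) shows that every unit vector of $T_x\X$ equals $\sum_ic_i\xi_i(x)$ with $|c|^2\le\Lambda_R(1+M^2)$. Therefore
\[\delta^2<|A_n-A|^2\le C_3Q_n+o(1).\]
Together with \eqref{eq:Q} and \eqref{eq:mass} this gives
\[(\tau-4\eps)\min\Big(\frac{\delta^2}{2C_3},1\Big)\le2C_1\eps,\]
which is false for small $\eps$. The theorem is proved.\qed

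\section{Limit transport plans are monotone on average, hence are the excursion coupling}\label{sec:mono}

In this section $\mu=f\vol$ and $\nu$ are absolutely continuous and mutually singular, and $\pi\in\ma_1^*(\mu,\nu)$. Let $P_x$ be the conditional law of $y$ given $x$ under $\pi$, and $P^y$ that of $x$ given $y$. We choose Borel versions that are concentrated on the ray of $x$, respectively of $y$, and are zero at the exceptional points. We also put $P_x=0$ where $f(x)=0$. For $\q$-a.e.\ $r$ these kernels disintegrate the plan $\pi_r$ of \eqref{eq:dis}.

\begin{defi}
The plan $\pi$ is \emph{monotone on average} if, for $\q$-a.e.\ ray $r$ and $\mu_r\otimes\nu_r$-a.e.\ pair $x<y$,
\begin{equation}\label{eq:avg}
P_x(]y,+\infty[)+P^y(]-\infty,x[)\le1.
\end{equation}
\end{defi}

When arches do not cross, one of the two terms vanishes. Inequality \eqref{eq:avg} is the form of this alternative that passes to weak limits.

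\subsection{Proof that the limit is monotone on average}

\begin{lem}[Swapping at a common point]\label{lem:swap}
Let $\ell\in\LL$ and let $(x,y),(x',y')$ lie in the support of an $\ell$-optimal plan. Let $z$ lie on a minimizing geodesic from $x$ to $y$ and on one from $x'$ to $y'$. Put $a=d(x,z)$, $b=d(z,y)$, $a'=d(x',z)$ and $b'=d(z,y')$.
\begin{itemize}
\item[(i)] It is impossible that $a<a'$ and $b>b'$.
\item[(ii)] If $a=a'$ and $b'>0$, then $x=x'$.
\end{itemize}
\end{lem}

\begin{proof}
Cyclical monotonicity and the triangle inequality give
\[\ell(a+b)+\ell(a'+b')\le\ell(d(x,y'))+\ell(d(x',y))\le\ell(a+b')+\ell(a'+b).\]
In (i), the numbers $a+b$ and $a'+b'$ lie strictly between $a+b'$ and $a'+b$ and have the same sum as these. This contradicts strict concavity. In (ii) the two ends of the chain are equal, so $d(x,y')=a+b'$. The path from $x$ to $y'$ through $z$ is then a geodesic. It has the same length and the same final arc as the geodesic from $x'$ to $y'$, so $x=x'$.
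\end{proof}

\begin{pro}\label{pro:avg}
Under (H), the plan $\pi$ is monotone on average.
\end{pro}

\begin{proof}
Fix $s>0$. On $\{x\in D_n:L_n(x)>s\}$ define $\Psi_n(x)=\exp_x(se_n(x))$. By Lemma \ref{lem:swap}(ii) this Borel map is injective, so its image $I_n$ is a Borel set. Along a subsequence, $\one_{I_n}$ converges weakly$^*$ in $L^\infty(\vol)$ to a function $\iota$. Let $g\ge0$ be continuous with compact support.

\emph{Upper bound for $\iota$.} By Lemma \ref{lem:swap}(i) with $b'=0$, no route of $\spt(\pi_n)$ of length larger than $s$ ends in $I_n$. Hence
\[\int\one_{\{d>s\}}\,g(y)\dd\pi_n\le\int g\,(1-\one_{I_n})\dd\nu.\]
The integrand on the left is lower semicontinuous and $\nu$ has a density. Passing to the limit and varying $g$, we get
\begin{equation}\label{eq:up}
P^y(]-\infty,y-s[)\le1-\iota(y)\quad\text{for $\nu$-a.e.\ }y.
\end{equation}

\emph{Lower bound for $\iota$.} Since $\Psi_n=\exp(sp_n/|p_n|)$, its approximate Jacobian has the form $J(p_n,A_n)$. Here $J\ge0$ is a continuous function of a nonzero tangent vector and of an endomorphism of the same tangent space, and $J$ does not depend on $n$. The approximate Jacobian of $\Phi_s$ is $J(e,A)$. The area formula \cite[\S\S3.1--3.2]{Fe}, the injectivity of $\Psi_n$ and $\mu_n\le f\vol$ give
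\[\int_{I_n}g\dd\vol\ge\int_{\{L_n>s\}}g(\Psi_n)J(p_n,A_n)\dd\vol\ge\int\one_{\{d>s\}}\frac{g(\Psi_n)J(p_n,A_n)}{f}(x)\dd\pi_n.\]
By Theorem \ref{thm:hess} and Lemma \ref{lem:lusin}, the law of $(x,y,f(x),p_n(x),A_n(x))$ under $\pi_n$ converges to the law of $(x,y,f(x),e(x),A(x))$ under $\pi$. The last integrand is a nonnegative lower semicontinuous function of these variables, with $f(x)$ ranging in $]0,\infty[$. Therefore
\begin{align*}
\int g\,\iota\dd\vol&\ge\int_\T P_x(]x+s,+\infty[)\,g(\Phi_s(x))\,J(e,A)(x)\dd\vol(x)\\
&=\int_\T P_{y-s}(]y,+\infty[)\,g(y)\dd\vol(y),
\end{align*}
where $P_{y-s}=0$ if $y-s$ is not in the ray of $y$. The equality is the area formula for $\Phi_s$, which is countably Lipschitz and injective on the set of $x$ whose ray contains $x+s$. Thus $\iota(y)\ge P_{y-s}(]y,+\infty[)$ for a.e.\ $y\in\T$.

Combining this with \eqref{eq:up}, we find that for every $s>0$ and $\nu$-a.e.\ $y$,
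\[P_{y-s}(]y,+\infty[)+P^y(]-\infty,y-s[)\le1.\]
By Fubini's theorem, for $\q$-a.e.\ $r$ and $\nu_r$-a.e.\ $y$, inequality \eqref{eq:avg} holds for Lebesgue almost every $x<y$ in the ray. Since $\mu_r$ is absolutely continuous, the proposition follows.
\end{proof}

\subsection{Proof that a plan monotone on average is the excursion coupling}

\begin{pro}\label{pro:exc}
If $\pi$ is monotone on average, then $\pi=(\id,\theta)_\#\mu$.
\end{pro}

\begin{proof}
We work on a typical ray $r$ and write $F=F_r$. Let $U$ be the set of $x$ such that \eqref{eq:avg} holds for $\nu_r$-a.e.\ $y>x$. Let $U'$ be the set of $y$ that are density points of the set where the density of $\nu_r$ is positive, and at which $y'\mapsto P^{y'}(]-\infty,t[)$ is approximately continuous for every rational $t$. Then $\mu_r(U)=\nu_r(U')=1$.

Let $x\in U$ and $y\in U'$ with $x<y$, and let $t<x$ be rational. There are points $y_j<y$ tending to $y$ such that \eqref{eq:avg} holds at $(x,y_j)$ and $P^{y_j}(]-\infty,t[)\to P^y(]-\infty,t[)$. Letting $j\to\infty$ and then $t\uparrow x$, we obtain
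\[P_x([y,+\infty[)+P^y(]-\infty,x[)\le1.\]
This holds for \emph{all} such pairs, and the first interval is now closed.

Since $\theta_\#\mu_r=\nu_r$, we may take $y=\theta(x)$ for $\mu_r$-a.e.\ $x$. Multiply by $F(x)=F(\theta(x))\in[0,1]$ and integrate against $\mu_r$. This gives
\begin{equation}\label{eq:weight}
\int\Big[F(x)\one_{\{y\ge\theta(x)\}}+F(y)\one_{\{x<\theta^{-1}(y)\}}\Big]\dd\pi_r\le\int F(x)\dd\pi_r.
\end{equation}
If $x<y<\theta(x)$, then $F(y)>F(x)$. As $F\ge F(y)$ on $[\theta^{-1}(y),y]$, it follows that $x<\theta^{-1}(y)$. So \eqref{eq:weight} implies
\[\int_{\{y<\theta(x)\}}(F(y)-F(x))\dd\pi_r\le0,\]
where the integrand is strictly positive. Hence $y\ge\theta(x)$ $\pi_r$-a.e. Both sides have law $\nu_r$, so they are equal $\pi_r$-a.e.
\end{proof}

\section{Completion of the proof of the Main Theorem and its corollary}\label{sec:end}

\paragraph{Proof of $\mathit1\Leftrightarrow\mathit4$.}
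Assume 1. By Lemma \ref{lem:pot}(iii), $\pi_n=(\id,\id)_\#(\mu_n\wedge\nu_n)+\pi_n^0$, where $\pi_n^0$ has marginals $\mu_n^0=(\mu_n-\nu_n)^+$ and $\nu_n^0=(\mu_n-\nu_n)^-$. The measures $\mu_n\wedge\nu_n$, $\mu_n^0$ and $\nu_n^0$ converge in total variation to $\mu\wedge\nu$, $\mu^0$ and $\nu^0$. Thus $\pi$ has the form \eqref{eq:dec}, with $\pi_n^0\to\pi^0$. If $\mu=\nu$ we are done. Otherwise put
\[\tilde\pi_n=\frac{\mathrm d(\mu_n^0\wedge\mu^0)}{\mathrm d\mu_n^0}(x)\ \frac{\mathrm d(\nu_n^0\wedge\nu^0)}{\mathrm d\nu_n^0}(y)\ \pi_n^0.\]
This measure is bounded by $\pi_n^0$, so it is $\ell_n$-optimal. Its marginals are bounded by $\mu^0$ and $\nu^0$, and the mass of $\pi_n^0-\tilde\pi_n$ tends to zero. After dividing by $\mu^0(\X)$ and discarding finitely many terms, we are in situation (H). Propositions \ref{pro:avg} and \ref{pro:exc} give $\pi^0=(\id,\theta)_\#\mu^0$, which is 4.

Conversely, choose any $\ell_n\to\id$ in $\LL$ and $\pi_n\in\ma^*_{\ell_n}(\mu,\nu)$. A cluster point of $(\pi_n)$ satisfies 1, so it is the excursion coupling. Hence 4 implies 1.

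\paragraph{Proof of $\mathit3\Leftrightarrow\mathit4$.}
Assume 3 and call the set $S$. Then \eqref{eq:dec} holds with $\pi^0\in\ma_1^*(\mu^0,\nu^0)$. The kernels $P_x$ and $P^y$ of $\pi^0$ are concentrated on the sections of $S$ for $\mu^0$-a.e.\ $x$ and $\nu^0$-a.e.\ $y$. If both terms of \eqref{eq:avg} were positive at such a pair, $S$ would contain routes $(x',y)$ and $(x,y')$ with $x'<x<y<y'$ on one ray, and these cross. So $\pi^0$ is monotone on average, and Proposition \ref{pro:exc} gives 4.

Conversely, let $U$ be a Borel set with $\mu^0(U^c)=\nu^0(U)=0$. The excursion coupling is concentrated on the union of the diagonal and of $\mathcal E\cap(U\times U^c)$. On this set $u(x)-u(y)=d(x,y)$, so it is cyclically monotone. Its arches do not connect, by the choice of $U$. Two points of a ray are joined by only one minimizing geodesic. So two crossing arches of $\mathcal E$ would lie on one ray $r$, with $x<x'<y<y'$. This would give $F_r(x')>F_r(y)>F_r(x')$.

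\paragraph{Proof of $\mathit2\Leftrightarrow\mathit4$.}
In $\R^m$ the uniqueness for the secondary problem is due to Kanoria \cite{Ka}. We give a proof for manifolds. The functional $T_\ell$ is finite and lower semicontinuous on the compact set $\ma_1^*(\mu,\nu)$, which contains the excursion coupling. So it has a minimizer $\pi$ there, and it suffices to show that $\pi$ satisfies 4.

Let $\pi'$ be the off-diagonal part of $\pi$. If its marginals were not mutually singular, gluing along their common part would give a nonzero measure on triples $(x,z,y)$ under which $(x,z)$ and $(z,y)$ both have laws bounded by $\pi'/2$. Replacing these routes by $(x,y)$ and $(z,z)$ keeps the marginals, does not increase $T_1$, and strictly decreases $T_\ell$. This is impossible. So \eqref{eq:dec} and \eqref{eq:dis} hold.

On a typical ray $r$, put $C(a,b)=\pi_r(x\le a,\ y>b)$ for $a<b$. Let $C^*$ be the same function for $\pi_r^*=(\id,\theta)_\#\mu_r$. As in directional transport \cite{NW}, we have
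\[C(a,b)\le\min_{[a,b]}F_r=C^*(a,b).\]
Indeed $C(a,b)\le\pi_r(x\le t<y)=F_r(t)$ for $t\in[a,b]$. For the equality, a typical level $h>0$ carries one excursion over $[a,b]$ if $h<\min_{[a,b]}F_r$, and none if $h>\min_{[a,b]}F_r$.

Write $\ell(t)=\ell'(\infty)t+\int\min(t,s)\dd\kappa(s)$, where the measure $\kappa=-\ell''$ has full support in $]0,\infty[$. By Fubini's theorem, $T_1(\pi_r)=\int F_r=T_1(\pi_r^*)$ and
\[\int\min(y-x,s)\dd\pi_r=\int_\R\big(F_r(a)-C(a,a+s)\big)\dd a.\]
Consequently
\[T_\ell(\pi_r)-T_\ell(\pi_r^*)=\iint(C^*-C)(a,a+s)\dd a\dd\kappa(s)\ge0.\]
By the minimality of $\pi$, this vanishes for $\q$-a.e.\ $r$. The functions $C$ and $C^*$ are continuous, so they coincide. They determine the measures on $\{x<y\}$, so $\pi_r=\pi_r^*$. The Main Theorem is proved.\qed

\begin{proof}[Proof of Corollary \ref{cor:main}]
The sequence $(\pi_n)$ is tight and each of its cluster points satisfies 1. This gives (a). In (b) we may assume $\mu\ne\nu$. The normalized off-diagonal parts $\pi_n^0$ are induced by the maps $\theta_n$ of Section \ref{sec:hess}. By (a) and Lemma \ref{lem:lusin}, $d(y,\theta(x))\to0$ in $\pi_n^0$-measure. This means that $\theta_n\to\theta$ in $\mu^0$-measure.
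\end{proof}

\section{Closing remarks on the hypotheses and the literature}\label{sec:rem}

\begin{rem}[Costs without a profile]\label{rem:profile}
Take $\ell_n(t)=t+(1-\exp(-nt))/n$. The measures $\kappa_n=-\ell_n''$ satisfy $\kappa_n([2,3])/\kappa_n([1,2])\to0$. So no subsequence of $\ell_n$, after subtraction of affine functions and rescaling, converges on $]0,\infty[$ to a finite strictly concave function. The $\Gamma$-convergence method of \cite{AP,Ka} therefore yields no strictly concave secondary problem, while Corollary \ref{cor:main} applies.

The argument of \cite{Ju} uses the fact that, on the line, crossing is an open condition on pairs of routes. This fails for $m\ge2$, since disjoint parallel routes may converge to crossing arches.
\end{rem}

\begin{rem}[Weak convergence of the marginals is not enough]
In $\R^2$ let $\mu$ be uniform on $[0,2]\times[0,1]$. Let $O_n=\bigcup_{0\le j<n}[\frac jn,\frac{2j+1}{2n}]$, and let $\mu_n$ be uniform on
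\[([0,1]\times O_n)\cup([1,2]\times([0,1]\setminus O_n)).\]
Let $\nu$ and $\nu_n$ be the translates of $\mu$ and $\mu_n$ by $(2,0)$. Then $\mu_n\to\mu$ and $\nu_n\to\nu$ weakly, and all rays are horizontal. The excursion coupling of $(\mu_n,\nu_n)$ sends $\{x_1<1\}$ to $\{y_1<3\}$, whereas that of $(\mu,\nu)$ sends it to $\{y_1>3\}$. By a diagonal argument, Corollary \ref{cor:main}(a) fails if total variation is replaced by weak convergence. Gw\'o\'zd\'z \cite{Gw} uses the same mechanism for the ray-monotone plan.
\end{rem}

\begin{rem}[Singular marginals]
Some hypothesis on the marginals is needed when $m\ge2$. If $\mu$ is uniform on two opposite vertices of a square and $\nu$ on the other two, every plan is optimal for every $\ell$. Our proof uses the densities of both $\mu^0$ and $\nu^0$, for instance in Step 3 of the proof of Theorem \ref{thm:hess}. The results of \cite{Ka} need only the first, at the price of conditions on the costs and on the moments.
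\end{rem}

\begin{rem}[Origin of the tools]
The auxiliary point in Lemma \ref{lem:obst}, and the link between partial transport and obstacle problems, come from Caffarelli and McCann \cite{CM}. Estimate \eqref{eq:comp} is of the same nature as the $L^1$ contraction and comparison principles of \cite{JKT,LS}. For the quadratic cost and densities bounded away from zero and infinity, De Philippis and Figalli \cite{DF} proved that $L^1$ convergence of the densities gives strong convergence of the Hessians. Theorem \ref{thm:hess} is an analogue in measure, in which the costs vary, their limit is degenerate, and no bound on the densities is assumed.
\end{rem}

\end{document}
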